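# The Price of Minimal Subgraphs in Proportional-Integral Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scalable distributed optimization, each variable is copied only on a connected subgraph that contains the agents whose costs depend on it. The other agents in that subgraph act as relays. We ask how much speed can be lost by using as few relays as possible. Suppose that $k$ agents depend on a variable and that a smallest subgraph joining them has $N$ vertices. With fixed gains, the worst loss is exponential in $N$ for dual decomposition and of order $\sqrt{kN}$ for the consensus method. For the proportional-integral (PI) method it is of order $k^2$, whatever the network. The last result follows from a formula for the PI settling time. On every subgraph with no removable relay, this time is of order $1+1/\lambda$, where $\lambda$ is the algebraic connectivity after the relays are eliminated by Kron reduction. The results hold for nonlinear costs that couple the variables.

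***Keywords*** Distributed optimization, Networked systems, Kron reduction, Steiner trees

## 1 Introduction

In many multi-agent problems, each cost involves only a few of the decision variables. Droge, Kawashima and Egerstedt [1] interpret the consensus method as proportional (P) control and dual decomposition as integral (I) control, and combine them into a PI method. Following [2], they let each variable be copied only on a subgraph. They caution that the smallest connected subgraph may not be the fastest, and leave the matter there.

Work on the choice of subgraph has mostly concerned memory and communication, with Steiner trees as a standard choice [3, 5]. Sinha and de Sturler [6] also obtain exact settling times for ADMM on trees, for separable quadratic costs and penalties matched to the curvature of each subtree. The rate bounds we know for general costs and fixed gains are expressed through the spectral gap of the whole graph or subgraph, e.g. [4, 7]. Across a chain of $\ell$ relays, the inverse gap is of order $\ell^2$. Accelerated methods reduce this to $\ell$ by tuning their parameters to the gap [8].

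In this paper we ask for the *price of minimality*: how many times slower can a smallest subgraph be than the fastest one? With $k$ and $N$ as in the abstract, the answer is as follows.

| Method | Price of minimality | Result |
|---|---|---|
| Dual decomposition (I) | $e^{\Theta(N)}$ for fixed $k\ge3$ | Theorem 2 |
| Consensus (P) | $\Theta(\sqrt{kN})$ | Theorem 3 |
| PI | $\Theta(k^2)$ | Theorem 5 |

Thus each method alone can lose an unbounded factor with only three interested agents, while their combination loses only a constant factor. The explanation is our main result, Theorem 4. On a subgraph with no removable relay, the PI settling time depends on the relays only through their electrical resistance. In particular, an untuned PI method crosses a chain of $\ell$ relays in time $\Theta(\ell)$.

The proofs treat the PI dynamics as a damped wave equation and borrow from that subject. For a single chain with linear damping, related results are the uniform stabilization of a discretized string by numerical viscosity [10] and wave-absorbing platoon control [11]. Propagating estimates inward from the leaves is classical for trees of strings [12]. The passage from frequency to time in Theorem 1 adapts an argument of Burq and Zworski [13]. To our knowledge, the Kron reduction formula and the three prices are new.

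Section 2 gives the setting, and Section 3 reduces settling times to graph parameters. Section 4 describes minimal subgraphs. The three methods are treated in Sections 5, 6 and 7, and Section 8 concludes.

## 2 Preliminaries

This section introduces the problem, the network model and the performance metric. Throughout, $|\cdot|$ is the Euclidean norm.

### 2.1 Problem formulation

The agents of a connected undirected network minimize $\sum_i f_i(x)$ over $x\in\mathbb R^n$. Let $\mathcal I_j\neq\emptyset$ be the set of agents whose costs depend on element $j$. We call these agents *interested* in $j$.

**Assumption 1.** As a function of the elements on which it depends, each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient.

Element $j$ is copied on a connected subgraph $\mathcal G_j$ containing $\mathcal I_j$, with incidence matrix $D_j$. Let $z$ stack all copies, and let $f(z)$ be the sum of the costs, each evaluated at its agent's copies. With $\mathbb D=\operatorname{diag}(D_j)$ and $\mathbb L=\mathbb D\mathbb D^T$, the dynamics of [1] are

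$$\dot z=-k_G\nabla f(z)-k_P\mathbb Lz-k_I'\mathbb D\mu,\qquad \dot\mu=k_I'\mathbb D^Tz. \tag{1}$$

The PI method has all gains positive. Dual decomposition has $k_P=0$. The consensus method has $k_I'=0$ and no multiplier. The gains are fixed, so after rescaling costs and time we take $k_G=1$ and $k_I'\in\{0,1\}$.

The component of $\mu$ in $\ker\mathbb D$ is constant and does not affect $z$, so we take $\mu\in\operatorname{range}\mathbb D^T$. Each method then has a unique equilibrium. For I and PI it gives the optimum. For P it minimizes $f+\frac{k_P}2z^T\mathbb Lz$.

### 2.2 Networks with relays

Consider one element and drop the index $j$. We have a connected graph $\mathcal G$ with incidence matrix $D$, Laplacian $L=DD^T$, and a set $\mathcal I$ of $k$ interested vertices. The other vertices are *relays*. Let $\Pi$ be the projection onto the interested coordinates, also in the stacked space, and let $\Pi^\perp$ be its complement. A *chain of length $\ell$* is a path of $\ell$ edges whose interior vertices are relays of degree two.

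We call $\mathcal G$ **minimal** if every relay is a cut vertex. Every tree with interested leaves is minimal. So is every *smallest* subgraph, meaning a connected subgraph of the network that contains $\mathcal I$ and has the fewest vertices. Minimal graphs may contain cycles.

Let $\lambda$ be the largest number such that

$$\lambda\sum_{i\in\mathcal I}(\psi_i-\bar\psi)^2\le|D^T\psi|^2\quad\text{for all }\psi, \tag{2}$$

where $\bar\psi$ is the mean of $\psi$ over $\mathcal I$. For $k=1$ we put $1/\lambda=0$. Minimizing the right side over the relay values shows that $\lambda$ is the second smallest eigenvalue of the Schur complement of $L$ onto $\mathcal I$, known as the Kron reduction [9]. It is at least the spectral gap of $L$.

### 2.3 Performance metric

Let $\xi$ be the deviation of the full state from equilibrium. The settling time $t_{10}$ is the least $t$ such that $|\xi(t)|\le|\xi(0)|/10$ for every initial condition. Each further period $t_{10}$ then gains another digit. Unlike the simulations in [1], this metric takes the worst initial state.

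In statements about $t_{10}$, the positive constants $c,C$ depend only on $m$, $M$ and the gains. Elsewhere they are absolute, except that $C_k$ may depend on $k$.

## 3 Settling time as a graph parameter

This section shows that, up to constants, the settling time does not depend on the costs. It ends with an example in which extra relays are harmful.

### 3.1 Standing waves

For $\omega\in\mathbb R$, a vertex vector $u$, and $v\in\operatorname{range}D^T$, define

$$p=\omega u-Dv,\qquad q=\omega v-D^Tu.$$

These residuals measure how far $(u\cos\omega t,v\sin\omega t)$ is from solving (1) without its gradient and proportional terms. Put

$$\mathcal A_{\rm I}=|\Pi u|^2+|\Pi p|^2,\qquad \mathcal A_{\rm PI}=\mathcal A_{\rm I}+|D^Tu|^2,\qquad \mathcal B=|\Pi^\perp p|^2+|q|^2.$$

For $X\in\{\mathrm I,\mathrm{PI}\}$, let $\tau_X(\mathcal G)$ be the least positive $\tau$, possibly infinite, such that

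$$|u|^2+|v|^2\le\tau\mathcal A_X+\tau^2\mathcal B\quad\text{for all }(\omega,u,v). \tag{3}$$

Replacing $(\omega,v)$ by $(-\omega,-v)$ shows that it suffices to check $\omega\ge0$. Let $\tau_{\rm P}(\mathcal G)$ be the least $\tau$ such that $|u|^2\le\tau(|\Pi u|^2+|D^Tu|^2)$ for all $u$.

If $\mathcal G$ has $N'$ vertices, the choice $u=\mathbf 1$, $v=0$, $\omega=0$ gives, for all three methods,

$$\tau_X\ge N'/k\ge1. \tag{4}$$

We will also use the inequality

$$\omega^2(|u|^2+|v|^2)\le5\left(|p|^2+|q|^2+|D^Tu|^2\right). \tag{5}$$

To see it, note that $\omega^2|v|^2\le2|D^Tu|^2+2|q|^2$. Moreover, $\omega|u|^2=\langle u,p\rangle+\langle D^Tu,v\rangle$ gives $\omega^2|u|^2\le|p|^2+|D^Tu|^2+\omega^2|v|^2$.

### 3.2 Equivalence with the settling time

**Theorem 1.** *Given Assumption 1, each method $X\in\{\mathrm P,\mathrm I,\mathrm{PI}\}$ satisfies*

$$c\max_j\tau_X(\mathcal G_j)\le t_{10}\le C\max_j\tau_X(\mathcal G_j).$$

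*Proof.* Let $\tau$ be the maximum. Write $\xi=(\zeta,\nu)$, and let $w$ be the deviation of $\nabla f(z)$ from its equilibrium value. Then $w=\Pi w$, $|w|\le M|\Pi\zeta|$, and

$$\tfrac12\tfrac{d}{dt}|\xi|^2=-\langle w,\zeta\rangle-k_P|\mathbb D^T\zeta|^2\le-m|\Pi\zeta|^2-k_P|\mathbb D^T\zeta|^2. \tag{6}$$

*Upper bound.* For P, the bound follows at once from (6). For I and PI, (6) shows that $|\xi|$ is nonincreasing and

$$\int_0^\infty\left(|\Pi\zeta|^2+|w|^2+k_P|\mathbb D^T\zeta|^2\right)dt\le C|\xi(0)|^2.$$

Let $\chi(t)=\sin(\pi t/T)$ on $[0,T]$, extended by zero. Let $U,V,W,Y,Z$ be the Fourier transforms of $\chi\zeta,\chi\nu,\chi w,\dot\chi\zeta,\dot\chi\nu$. By (1), the pair $u=U$, $v=i(V+k_P\mathbb D^TU)$ has residuals

$$p=-i(Y-W),\qquad q=Z+i\omega k_P\mathbb D^TU.$$

Inequalities (3) and (5) extend to stacked complex vectors by summing over $j$ and over real and imaginary parts. Use (3) if $k_P=0$ or $\omega^2\tau\le1$, and use (5) otherwise. In every case,

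$$|U|^2+|V|^2\le C\tau\left(|\Pi U|^2+|W|^2+k_P|\mathbb D^TU|^2\right)+C\tau^2\left(|Y|^2+|Z|^2\right).$$

Plancherel's theorem and the monotonicity of $|\xi|$ give

$$\tfrac T2|\xi(T)|^2\le C(\tau+\tau^2/T)|\xi(0)|^2.$$

A sufficiently large multiple $T$ of $\tau$ therefore bounds $t_{10}$.

*Lower bound.* Consider I or PI, and let $0<\sigma<\tau$. On some $\mathcal G_j$ there is a triple with $|u|^2+|v|^2=1$ and $\sigma\mathcal A_X+\sigma^2\mathcal B<1$. Extend it by zero to the other elements. For $\varphi\in\{0,\pi/2\}$ put

$$\tilde\xi=(\tilde\zeta,\tilde\nu)=\big(u\cos(\omega t+\varphi),\,v\sin(\omega t+\varphi)\big).$$

Let $\xi$ be the true error with $\xi(0)=\tilde\xi(0)$, and let $e=\xi-\tilde\xi$, so that $|e|\le2$. The skew-symmetric terms cancel, leaving

$$\begin{aligned}\tfrac12\tfrac d{dt}|e|^2&\le-\langle w,\zeta-\tilde\zeta\rangle-k_P\langle\mathbb D^T\zeta,\mathbb D^T(\zeta-\tilde\zeta)\rangle+|\Pi p|\,|\Pi(\zeta-\tilde\zeta)|+\sqrt{\mathcal B}\,|e|\\&\le C\mathcal A_X+2\sqrt{\mathcal B}\le C/\sigma.\end{aligned}$$

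Here $-m|\Pi\zeta|^2$ absorbs the terms linear in $|\Pi\zeta|$, and the proportional term is at most $k_P|D^Tu|^2/4$.

At time $t_{10}$, one of the two phases has $|\tilde\xi|\ge1/\sqrt2$, while $|\xi|\le1/10$. Hence $|e|\ge1/2$ and $t_{10}\ge c\sigma$. For P, the same calculation applies with $\tilde\zeta$ equal to a constant unit vector attaining $\tau_{\rm P}$. ∎

We can now define the price of minimality as

$$\operatorname{Price}_X(k,N)=\sup\frac{\tau_X(\mathcal G_{\min})}{\tau_X(\mathcal G')}.$$

The supremum runs over all networks, all sets of $k$ interested agents, all smallest subgraphs $\mathcal G_{\min}$ with at most $N$ vertices, and all connected subgraphs $\mathcal G'$ containing those agents. We assume $k\ge2$ and $N\ge2k$. The examples attaining the prices use induced subgraphs, so the results also hold under the convention of [1] that subgraphs are induced.

### 3.3 Example

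Join two interested agents by two chains of length $\ell\ge2$. Put $u=\sin(\pi i/\ell)$ at position $i$ of one chain, and its negative on the other. Then $\Pi u=0$ and $Lu=\omega^2u$ with $0<\omega\le\pi/\ell$. Taking $v=D^Tu/\omega$ gives $p=q=0$, so

$$\tau_{\rm PI}\ge\ell^2/\pi^2,\qquad \tau_{\rm I}=\infty.$$

Theorem 4 will show that deleting one chain reduces $\tau_{\rm PI}$ to $\Theta(\ell)$.

**Remark 1.** The convergence proof for dual decomposition in [1] uses a positive definite Hessian of $f(z)$, which relays exclude. The example shows that convergence itself can then fail. This eigenvector obstruction is known; see [14].

## 4 Minimal subgraphs

This section organizes a minimal graph with $k\ge2$ as a rooted forest. All three upper bounds use this structure.

### 4.1 Blocks and segments

A *block* is a bridge or a maximal 2-connected subgraph. Choose a block $B_0$ such that each component left after deleting its vertices contains at most $k/2$ interested agents.

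Such a block exists. If some component $K$ has more, move to a block containing an edge from the current block into $K$. Any component that still has more than $k/2$ is a proper subset of $K$, so the process stops.

Call the vertices of $B_0$ *roots*. Every other block has a unique vertex nearest to $B_0$, its *top*. Declare its other vertices to be *children* of the top. This defines a forest. Write $\pi(y)$ for the parent of $y$, and $z\preceq y$ if $z$ is $y$ or a descendant of $y$. Three facts follow from the definition.

- A vertex without children is not a cut vertex, so it is interested.
- A vertex with exactly one child is joined to it by a bridge.
- A vertex with at least two children is adjacent to at least two of them.

Cut the forest below every vertex that is interested or has at least two children. The pieces are downward paths, called *segments*. All vertices of a segment except the last are relays with one child. The first vertex is its *head*. Let $\mathcal H$ be the set of heads, and let $R$ be the largest number of vertices in a segment.

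The edges of a segment are bridges, and there are interested agents on both sides of them. Indeed, there is one below the segment and one in the tree of another root.

**Lemma 1.** *We have $R\le1+2/\lambda$. Moreover, for every $\psi$,*

$$\sum_{y\in\mathcal H}\psi_y^2\le C\left(|\Pi\psi|^2+R|D^T\psi|^2\right),\qquad |\psi|^2\le CR\left(|\Pi\psi|^2+R|D^T\psi|^2\right). \tag{7}$$

*Proof.* Let $\psi$ increase by one along each of the $r$ edges of a segment and be constant on either side. Then (2) gives $\lambda r^2/2\le r$, which is the first claim.

Now let $\psi$ be arbitrary, and consider a segment with head $y$ and last vertex $y'$. If $y'$ is a relay, choose two adjacent children $y_1,y_2$. These are heads. Let $E_y$ be the sum of $(D^T\psi)_e^2$ over the edges of the segment and, in the relay case, the edges to $y_1,y_2$. By Cauchy–Schwarz,

$$\psi_y^2\le\begin{cases}2\psi_{y'}^2+2RE_y,&y'\in\mathcal I,\\[2pt] \tfrac34(\psi_{y_1}^2+\psi_{y_2}^2)+3RE_y,&y'\notin\mathcal I.\end{cases}$$

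The second line averages $(a+b)^2\le\frac32a^2+3b^2$ over the two children. No edge or chosen child is used twice, so summing over $y$ proves the first inequality in (7). Every vertex $z$ of the segment has $\psi_z^2\le2\psi_y^2+2RE_y$, which proves the second. ∎

### 4.2 Propagation toward the roots

For a vertex vector $g$, put $S_y(g)=\sum_{z\preceq y}g_z$. Given $(\omega,u,v)$, let $F_y=S_y(Dv)$ be the flux into $y$ and its descendants. Since $Dv=\omega u-p$,

$$F_x=\omega u_x-p_x+\sum_{\pi(y)=x}F_y. \tag{8}$$

Suppose that $x$ has a single child $y$, and orient their bridge $e$ toward $y$. Then $F_y=v_e$ and $u_x=u_y-\omega F_y+q_e$. Hence

$$\begin{pmatrix}u_x\\F_x\end{pmatrix}=\Phi\begin{pmatrix}u_y\\F_y\end{pmatrix}+q_e\begin{pmatrix}1\\\omega\end{pmatrix}-p_x\begin{pmatrix}0\\1\end{pmatrix},\qquad \Phi=\begin{pmatrix}1&-\omega\\\omega&1-\omega^2\end{pmatrix}. \tag{9}$$

## 5 Dual decomposition

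This section shows that dual decomposition always converges on minimal subgraphs, but that choosing a smallest one can cost an exponential factor. The slow mode is localized at a junction, much like the impurity modes of oscillator chains in [15].

**Theorem 2.** *A minimal graph with at most $N$ vertices has $\tau_{\rm I}\le C_k^N$. For $k\ge3$,*

$$c\,4^{(N-k)/3}N^{-4}\le\operatorname{Price}_{\rm I}(k,N)\le C_k^N.$$

*Proof.* Put $\delta^2=\mathcal A_{\rm I}+\mathcal B$. On any graph,

$$(\omega-\|D\|)\,|(u,v)|\le|(p,q)|\le\delta. \tag{10}$$

*Upper bound.* The neighbors of a vertex, other than its parent, have disjoint subtrees, each containing an interested agent. Thus all degrees are at most $k+1$, and (10) leaves only the range $0\le\omega\le C_k$.

For an edge $e$ of a block, we have $|v_e|\le\sum_y|F_y|$. The sum is over the vertices of the block other than its top, or over all roots in the case of $B_0$. To see this, write $v=D^T\psi$ and cut the block at a level of $\psi$ crossed by $e$. All edges of the cut carry flux in the same direction, and their total is a sum of $F_y$ over either side without a top.

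Let $b_x=|u_x|+|F_x|$. If $x$ is interested, then $|u_x|\le\delta$. Otherwise $x$ has a child $y$ joined to it by an edge $e$, and $|u_x|\le|u_y|+\omega|v_e|+\delta$. Together with (8), both cases give

$$b_x\le C_k\Big(\delta+\sum_{\pi(y)=x}b_y\Big).$$

Induction yields $b_x\le NC_k^N\delta$, which bounds $u$ and $v$. This proves the first claim, and (4) gives the upper bound on the price.

*Lower bound.* Let $\ell=\lfloor(N-k+2)/3\rfloor$. Join a relay hub to interested agents $1,2,3$ by chains of length $\ell$. Add chains of length $2\ell$ from 1 to 2 and from 2 to 3. Attach the other $k-3$ interested agents as a path starting at 3. The smallest subgraph consists of the three hub chains and this path, and has $3\ell+k-2\le N$ vertices.

On that subgraph, put $u=(-1/2)^d$ at distance $d\le\ell$ from the hub, and zero elsewhere. With $\omega^2=9/2$, the vector $Lu-\omega^2u$ vanishes at all relays and has norm at most $C2^{-\ell}$. Taking $v=D^Tu/\omega$ gives $\mathcal B=0$ and $\mathcal A_{\rm I}\le C4^{-\ell}$. Hence $\tau_{\rm I}\ge c4^\ell$.

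Deleting the relays of the hub chains, including the hub, instead leaves a path with at most $2N$ vertices and interested ends. Rooting this path at one end, (9) holds along its whole length. For $0\le\omega\le2$, the matrix $\Phi$ has determinant 1 and trace in $[-2,2]$, so $\|\Phi^r\|\le Cr$ for $r\ge1$. Iterating (9) from the other end gives $b_x\le CN^{3/2}\delta$. For $\omega>2$, use (10) and $\|D\|\le2-c/N^2$. In both cases $|u|^2+|v|^2\le CN^4\delta^2$, so this path has $\tau_{\rm I}\le CN^4$. ∎

## 6 Consensus-based distributed optimization

For the consensus method, additional relays help by widening the gaps' routes between interested agents. However, they also slow the movement of the mean, as (4) shows. This section finds the balance between the two effects.

**Theorem 3.** $c\sqrt{kN}\le\operatorname{Price}_{\rm P}(k,N)\le C\sqrt{kN}$.

*Proof. Upper bound.* Let $R\le N$ be the segment parameter of a smallest subgraph. Lemma 1 gives $\tau_{\rm P}(\mathcal G_{\min})\le CR^2$. By (4), we may assume $R\ge3$.

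Deleting the $R-2$ interior vertices of a longest segment splits $\mathcal I$ into nonempty sets $\mathcal I'$ and $\mathcal I''$. Their distance in the network is at least $R-1$, since a shorter connection would give a smaller subgraph.

Now take any competitor $\mathcal G'$, with $N'$ vertices and $\tau=\tau_{\rm P}(\mathcal G')$. Let $h$ be the distance from $\mathcal I'$ in $\mathcal G'$, and let $n_i$ count the vertices with $h=i$. The levels $1,\dots,R-2$ are nonempty and contain only relays. Put $h_0=\lfloor(R-1)/2\rfloor$, and let $s_l$ count the vertices with $|h-h_0|\le2^l$.

For $2^{l+1}\le h_0$, define a function $u$ of $h$ that equals 1 for $|h-h_0|\le2^l$ and 0 for $|h-h_0|\ge2^{l+1}$. On each side, choose its $2^l$ increments proportional to $1/(n_in_{i+1})$. Then $\Pi u=0$, and each side contributes to $|D^Tu|^2$ at most

$$\Big(\sum_i\frac1{n_in_{i+1}}\Big)^{-1}\le\Big(\sum_i\frac4{(n_i+n_{i+1})^2}\Big)^{-1}\le\frac{s_{l+1}^2}{8^l}.$$

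The last step is Jensen's inequality with $\sum_i(n_i+n_{i+1})\le2s_{l+1}$. It follows that $s_l\le2\tau s_{l+1}^2/8^l$.

We iterate in the manner of De Giorgi. The numbers $x_l=128\tau s_l/8^l$ satisfy $x_l\le x_{l+1}^2$ and $x_0\ge1$, so $x_l\ge1$ whenever $2^l\le h_0$. The largest such $l$ gives $\tau N'\ge cR^3$. Multiplying by (4) gives $\tau^2\ge cR^3/k$. The ratio of the two parameters is therefore at most $C\sqrt{kR}$.

*Lower bound.* Put $r=N-k\ge k$ and $d=\lceil\sqrt{kr}\rceil$. Place $r$ layers of $d$ relays between two cliques of interested agents, of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Join consecutive layers completely, counting the cliques as the end layers. A smallest subgraph keeps one relay from each layer. The test function $\sin(\pi i/(r+1))$ on these relays shows that it has $\tau_{\rm P}\ge cr^2$.

On the whole network, let $\bar u_i$ and $\sigma_i^2$ be the mean and variance of $u$ on layer $i$, and let $n_i$ be its size. The edges between layers $i$ and $i+1$ contribute

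$$n_in_{i+1}\left(\sigma_i^2+\sigma_{i+1}^2+(\bar u_i-\bar u_{i+1})^2\right)$$

to $E=|D^Tu|^2$. Summing differences from the first clique gives, for each relay layer,

$$\bar u_i^2\le C\left(|\Pi u|^2/k+E/(kd)+rE/d^2\right).$$

Also $\sum_{i=1}^r d\sigma_i^2\le E$. Hence $\tau_{\rm P}\le C(1+dr/k+r^2/d)\le Cr^{3/2}/\sqrt k$. The ratio is at least $c\sqrt{kr}\ge c\sqrt{kN/2}$. ∎

## 7 PI distributed optimization

This section proves the Kron reduction formula and deduces the price of minimality. The idea is that the proportional term damps high frequencies everywhere. At low frequencies, (9) carries a wave along a chain without changing its amplitude, so the wave is detected by the interested agents below it.

### 7.1 Settling time on minimal subgraphs

Put $\Lambda=1+1/\lambda$. On a minimal graph with $k\ge2$, put $\mathcal K=\mathcal I\cup\mathcal H$ and

$$\|g\|_*^2=\Lambda\sum_{z\in\mathcal K}g_z^2+\Lambda^2\sum_{z\notin\mathcal K}g_z^2.$$

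The following lemma converts bounds on fluxes into a bound on $v$.

**Lemma 2.** *Let $v\in\operatorname{range}D^T$ and $g\ge0$. If $|S_y(Dv)|\le S_y(g)$ for all $y$, then $|v|\le C\|g\|_*$.*

*Proof.* Write $v=D^T\psi$. Let $\psi^0_z$ be the value of $\psi$ at the root above $z$. Add a constant to $\psi$ so that $\psi^0$ has mean zero on $\mathcal I$. Define

$$\psi^1_z=\sum_{y\text{ not a root},\ z\preceq y}|\psi_y-\psi_{\pi(y)}|,\qquad \Psi=|\psi^0|+\psi^1,$$

with the absolute value taken entrywise. Summation by parts on the forest gives

$$|v|^2=\sum_{y\text{ root}}\psi_yS_y(Dv)+\sum_{y\text{ not a root}}(\psi_y-\psi_{\pi(y)})S_y(Dv)\le\langle g,\Psi\rangle.$$

On each block, each of $\psi^0,\psi^1,\Psi$ is a 1-Lipschitz function of $\psi$. Thus $|D^T\psi^0|$, $|D^T\psi^1|$ and $|D^T\Psi|$ are at most $|v|$. By (2), $|\Pi\psi^0|^2\le|v|^2/\lambda$.

The function $\psi^1$ vanishes on $B_0$. Restrict it to one component of $\mathcal G-B_0$ and extend by zero. The result vanishes on at least half of $\mathcal I$, so its variance on $\mathcal I$ is at least half its mean square. Applying (2) and summing over components gives $|\Pi\psi^1|^2\le2|v|^2/\lambda$.

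Therefore $|\Pi\Psi|^2\le C\Lambda|v|^2$. Since $R\le2\Lambda$, Lemma 1 yields

$$\sum_{z\in\mathcal K}\Psi_z^2\le C\Lambda|v|^2,\qquad |\Psi|^2\le C\Lambda^2|v|^2.$$

Cauchy–Schwarz now gives $\langle g,\Psi\rangle\le C\|g\|_*|v|$. ∎

**Theorem 4.** *Every connected graph has $\tau_{\rm PI}\ge\Lambda/2$, and every minimal graph has $\tau_{\rm PI}\le C\Lambda$. Consequently, given Assumption 1, if all $\mathcal G_j$ are minimal and have Kron eigenvalues $\lambda_j$, the PI method satisfies*

$$c\Big(1+\max_j\frac1{\lambda_j}\Big)\le t_{10}\le C\Big(1+\max_j\frac1{\lambda_j}\Big).$$

*Proof.* For $k=1$, the lower bound is (4), and a minimal graph is a single vertex with $\tau_{\rm PI}=1$. Assume $k\ge2$.

For the lower bound, take a nonconstant $\psi$ attaining (2) with $\bar\psi=0$. It satisfies $L\psi=\lambda\Pi\psi$. The triple $(0,0,D^T\psi)$ has $\mathcal B=0$ and $\mathcal A_{\rm PI}=\lambda|v|^2$. Thus $\tau_{\rm PI}\ge1/\lambda$, and (4) completes the bound.

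For the upper bound, write $\mathcal A=\mathcal A_{\rm PI}$. We must show that

$$|u|^2+|v|^2\le C(\Lambda\mathcal A+\Lambda^2\mathcal B).$$

If $\omega^2\Lambda\ge1$, this follows from (5). Assume $\omega\ge0$ and $\omega^2\Lambda<1$. The rest of the proof has three steps.

*Step 1: a bound on the fluxes.* Define a norm on $\mathbb R^2$ by

$$\|(a,b)\|_\omega^2=a^2+b^2-\omega ab.$$

Direct calculation shows that $\Phi$ preserves this norm and that $(1,0)$, $(0,1)$ and $(1,\omega)$ are unit vectors. Completing the square in two ways gives

$$|b|\le\|(a,b)\|_\omega+\omega|a|,\qquad |b|\le2\|(a,b)\|_\omega.$$

Let $a_x=\|(u_x,F_x)\|_\omega$. In the three cases below, sums run over the children of $x$.

1. If $x$ is a relay with one child $y$ and bridge $e$, then (9) gives
$$a_x\le|p_x|+|q_e|+a_y.$$
2. If $x$ is interested, then $a_x\le|u_x|+|F_x|$, and (8) gives
$$a_x\le|p_x|+2|u_x|+\sum_y(a_y+\omega|u_y|).$$
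3. If $x$ is a relay with several children, choose an adjacent child $y_1$. Compare $(u_x,F_x)$ with $(u_{y_1},F_{y_1})$ using (8). Since $\omega|u_x|\le\omega|u_{y_1}|+|u_x-u_{y_1}|$,
$$a_x\le|p_x|+2|u_x-u_{y_1}|+\sum_y(a_y+\omega|u_y|).$$

In cases 2 and 3, all children are heads. Let $g'_x$ equal $|p_x|+|q_e|$, $|p_x|+2|u_x|$ or $|p_x|$ in the respective cases. For a head $y$, let $g''_y=\omega|u_y|$, with $2|u_y-u_{\pi(y)}|$ added if $y$ has a parent adjacent to it. Set $g''=0$ elsewhere. All three cases then imply

$$a_x\le g'_x+\sum_y(a_y+g''_y).$$

With $g=g'+g''$, induction from the leaves gives $a_x+g''_x\le S_x(g)$. Hence $|F_x|\le2S_x(g)$.

*Step 2: a bound on $v$.* By definition, $\|g'\|_*^2\le C(\Lambda\mathcal A+\Lambda^2\mathcal B)$. Lemma 1 and $\omega^2\Lambda<1$ give

$$\|g''\|_*^2\le C\Lambda\Big(\omega^2\sum_{y\in\mathcal H}u_y^2+|D^Tu|^2\Big)\le C\Lambda\mathcal A.$$

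Lemma 2, applied to $2g$, now gives $|v|^2\le C(\Lambda\mathcal A+\Lambda^2\mathcal B)$.

*Step 3: a bound on $u$.* If $\omega\le1/\Lambda$, use (7) with $D^Tu=\omega v-q$ to get

$$|u|^2\le C(\Lambda\mathcal A+|v|^2+\Lambda^2\mathcal B).$$

If $\omega>1/\Lambda$, use the identity $\omega(|u|^2-|v|^2)=\langle u,p\rangle-\langle v,q\rangle$. It gives

$$|u|^2\le|v|^2+\Lambda\mathcal A+\Lambda\sqrt{\mathcal B}\,(|u|+|v|),$$

and Young's inequality yields the same bound. This proves $\tau_{\rm PI}\le C\Lambda$. The statement about $t_{10}$ follows from Theorem 1. ∎

Minimality cannot be dropped. The graph of Section 3.3 has $\lambda=4/\ell$ but $\tau_{\rm PI}\ge\ell^2/\pi^2$.

### 7.2 The price of minimality

**Theorem 5.** $ck^2\le\operatorname{Price}_{\rm PI}(k,N)\le Ck^2$.

*Proof.* Let a smallest subgraph have $N_0$ vertices. Any two values of $\psi$ differ by at most $\sqrt{N_0}\,|D^T\psi|$, so $1/\lambda\le kN_0$. Theorem 4 gives $\tau_{\rm PI}(\mathcal G_{\min})\le CkN_0$. Every competitor has at least $N_0$ vertices, so (4) gives $\tau_{\rm PI}(\mathcal G')\ge N_0/k$. This proves the upper bound.

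For the lower bound, let $\ell=\lfloor(N-1)/(k-1)\rfloor\ge2$. Join consecutive interested agents $1,\dots,k$ by chains of length $\ell$. Also join each of them to a relay hub by a chain of length $\ell$. The smallest subgraph is the path through $1,\dots,k$, since a tree using the hub needs $k$ chains instead of $k-1$.

The Kron reduction of this path is a path on $k$ vertices with edge weights $1/\ell$. Hence $\lambda\le\pi^2/(k^2\ell)$ and $\tau_{\rm PI}\ge ck^2\ell$. The union of the hub chains is also minimal and has $\lambda=1/\ell$, so its parameter is at most $C\ell$. ∎

**Remark 2.** The upper bound holds for any minimal subgraph whose size is within a constant factor of $N_0$. A polynomial-time approximate Steiner tree therefore suffices. Applying the rule to each element separately gives a settling time within $C\max_j|\mathcal I_j|^2$ of the best joint choice of subgraphs.

### 7.3 Example

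Join three interested agents to a relay hub by chains of length $\ell$. Dual decomposition needs time at least $c4^\ell$, by the localized mode of Section 5. The consensus method needs time $\Theta(\ell^2)$, by Lemma 1 and a sine test function on one chain. The PI method needs time $\Theta(\ell)$, since $\lambda=1/\ell$.

In the three-agent simulation of [1], the PI settling time lies between those of its two components. With long relay chains, it can be smaller than both by an unbounded factor.

## 8 Conclusion

We have determined how much speed can be lost by copying a variable on as few agents as possible. The loss can grow with the size of the subgraph for consensus and for dual decomposition, but for PI it is bounded in terms of the number of interested agents alone. On minimal subgraphs, the PI settling time is determined up to constants by the Kron-reduced Laplacian, so such subgraphs can be compared by a static eigenvalue computation. The exact exponential rate in Theorem 2, and the complexity of finding the fastest subgraph, remain open.
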